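**GAP FUNCTION DESCENT CHARACTERIZES THE CONVERGENT JACOBIAN FORMULAS FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES**

Claude

*Autonomous unpublished manuscript*

This article determines how far the auxiliary problem of a descent method can be adapted to the Jacobian of the cost mapping. We consider smooth, strongly monotone, Lipschitz variational inequalities on closed convex subsets of an infinite-dimensional separable Hilbert space. The auxiliary operator is coercive and is given by a uniform limit of polynomials in the Jacobian and its adjoint. Fix strict bounds on the modulus and the Lipschitz constant. We prove that the method converges on every such problem, for all sufficiently small nonsummable step lengths, if and only if it always descends on Fukushima's regularized gap function with a suitable parameter. Both properties are equivalent to one explicit inequality. When it holds, the Armijo method converges linearly. When it fails, there is a problem on which no differentiable function decreases strictly along the search direction at every nonsolution. Among these formulas, the only self-adjoint ones that work for all moduli and Lipschitz constants are constant, and the only homogeneous ones are multiples of Newton's.

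Keywords: Variational inequality, Regularized gap function, Auxiliary problem, Linearization method, Global convergence

## 1. Introduction

Throughout, $H$ is a real separable Hilbert space of infinite dimension. Given a nonempty closed convex set $\mathbb S\subseteq H$ and a mapping $F:H\to H$, the variational inequality problem asks for $x^*\in\mathbb S$ with

$$(VIP)\qquad \langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in\mathbb S.\tag{1}$$

The gap functions of Auslender [4], Auchmuty [3] and Fukushima [6] turn (1) into a minimization problem, and Konnov, Kum and Lee [12] carried Fukushima's descent method over to Hilbert spaces. Sadhu and Nahak [18] formulate a general algorithm in this setting, in which an auxiliary mapping $\Gamma$ produces the direction and a gap function controls the step. They propose fitting both to the problem at hand. Their convergence theorem concerns the case in which $\Gamma$ is the gradient of the regularizing term, under an additional sign condition. It does not say which problem-dependent choices are safe.

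The classical way to fit the auxiliary problem to $F$ is to use the Jacobian. One chooses a formula $\mathcal A$, finds $W(x)\in\mathbb S$ such that

$$\langle F(x)+\mathcal A(\nabla F(x))(W(x)-x),\,y-W(x)\rangle\ge0,\quad\forall y\in\mathbb S,\tag{2}$$

and moves from $x$ towards $W(x)$. The projection, Newton, symmetrized Newton and linearized Jacobi methods have this form [10, 16]. Self-adjoint choices are especially attractive, because (2) is then a convex minimization problem.

Many sufficient conditions for convergence are known. Local and contraction-type conditions appear in [5, 9, 16]. Descent on a gap function was proved for a constant operator in [6] and for Newton's method in [13, 20]. Wider frameworks are developed in [17, 22, 23], and a recent variable-metric scheme is given in [2]. Hessian metrics prescribed independently of $F$ are studied in [1, 15], while periodic orbits of best-response dynamics in monotone games are constructed in [24]. We know of no necessary and sufficient condition for (2). In particular, when a gap function argument fails, one cannot tell from these results whether a better merit function would succeed.

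We answer this question for *rules*: coercive formulas $\mathcal A(J)$ that are uniform limits of polynomials in $J$ and $J^*$ (Definition 2.2). The mapping $F$ is strongly monotone and Lipschitz, with $\nabla F$ Lipschitz on bounded sets, and $\mathbb S$ is arbitrary. Convergence means convergence for all sufficiently small nonsummable step lengths. The subproblem (2) itself is never rescaled.

Fix strict bounds on the modulus and the Lipschitz constant of $F$. Theorem 7.1 shows that the following statements are equivalent.

- The method converges on every problem within these bounds.
- On every such problem, it descends on some continuously differentiable function.
- On every such problem, it descends on Fukushima's gap function with a suitable parameter.
- For every $J$ within these bounds and all orthonormal $p,q$,

$$\langle\mathcal A(J)p,p\rangle\langle Jp,p\rangle+\langle\mathcal A(J)p,q\rangle\langle Jp,q\rangle>0.\tag{3}$$

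Thus no other merit function can justify a larger set of rules on these classes than the regularized gap function does.

Theorem 7.2 treats the class with no prescribed bounds and also allows formulas involving finitely many infinite-dimensional blocks. It shows that a convergent rule is a regularized Newton rule, up to a remainder that obeys a sharp bound. Consequently, no nonconstant self-adjoint rule is convergent on that class. We also find the exact threshold for the symmetrized Newton method, which is a condition number of about $4.51$.

Several ideas come from elsewhere. Gram matrices are used to find Lyapunov functions in [21], and rotating cycles are used to disprove convergence in [7]. Convexifying quadratic constraints by orthogonal superposition goes back to the lossless S-procedure [14]. Our notion of a rule is modelled on Hadwin's functional calculus [8].

Section 2 introduces the problem classes and the rules. Sections 3 and 4 describe the gap function and the algorithm. Section 5 proves a sufficient condition for descent, and Section 6 constructs the obstruction. Section 7 shows that the two match. Applications follow in Section 8, and Section 9 concludes.

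## 2. Preliminaries

**Definition 2.1.** For $0<\mu\le L<\infty$, let $\mathcal J[\mu,L]$ be the convex set of linear operators $J$ on $H$ satisfying
$$\|J\|\le L,\qquad \langle Jp,p\rangle\ge\mu\|p\|^2\quad\forall p\in H.$$
For $0\le\mu<L\le\infty$, let $\mathcal J(\mu,L)$ be the union of the sets $\mathcal J[\mu',L']$ with $\mu<\mu'\le L'<L$. Put $\mathcal J=\mathcal J(0,\infty)$.

The class $\mathcal P(\mu,L)$ consists of the problems $(F,\mathbb S)$ for which $F$ is Fréchet differentiable, $\nabla F$ is Lipschitz on bounded sets, and all values of $\nabla F$ lie in one set $\mathcal J[\mu',L']$ with $\mu<\mu'\le L'<L$.

The last requirement says that $F$ is strongly monotone with modulus greater than $\mu$ and Lipschitz with constant less than $L$. Each such problem has a unique solution $x^*$ [11].

Fix an orthogonal decomposition $H=H_1\oplus\dots\oplus H_N$ into infinite-dimensional closed subspaces, with projections $P_i$, and write $p_i=P_ip$. An operator $\sum k_iP_i$ with real $k_i$ is called *block scalar*. The principal case is $N=1$.

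**Definition 2.2.** A *rule with $N$ blocks* is a map $\mathcal A$ from $\mathcal J$ to the bounded operators on $H$ such that, on each $\mathcal J[\mu,L]$:

(i) $\mathcal A$ is a uniform limit, in operator norm, of real polynomials in the noncommuting variables $J,J^*,P_1,\dots,P_N$;

(ii) there is $m>0$ such that $\langle\mathcal A(J)p,p\rangle\ge m\|p\|^2$ for all $J$ in this set and all $p$.

Write $J_s=(J+J^*)/2$. Examples of rules, with $k>0$, are
$$kI,\qquad J,\qquad J+kI,\qquad J_s,\qquad (J^*J)^{1/2},\qquad \sum_iP_iJP_i.$$
The square root is covered by the Weierstrass approximation theorem. The last example is the linearized block Jacobi rule.

We identify $H\oplus H$ with $H$ by an isometry that maps $H_i\oplus H_i$ onto $H_i$ for each $i$.

**Lemma 2.1.** *A rule is bounded and norm continuous on each $\mathcal J[\mu,L]$, and $\mathcal A(\varepsilon I)$ is block scalar for every $\varepsilon>0$. Moreover,*

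$$\mathcal A(J\oplus J')=\mathcal A(J)\oplus\mathcal A(J'),\qquad \mathcal A(UJU^*)=U\mathcal A(J)U^*\tag{4}$$

*for every orthogonal operator $U$ commuting with all $P_i$.*

*Proof.* Polynomials have these properties, and uniform limits preserve them. $\square$

**Lemma 2.2.** *Let $N=1$ and $0<\mu\le L<\infty$. The set $\mathcal G$ of Gram matrices of the triples $(p,Jp,\mathcal A(J)p)$, with $J\in\mathcal J[\mu,L]$ and $\|p\|=1$, is convex and compact.*

*Proof.* The operator $J\oplus J'$ and the vector $\sqrt t\,p\oplus\sqrt{1-t}\,p'$ realize a convex combination of two Gram matrices. Boundedness follows from Lemma 2.1.

For closedness we use the Gelfand–Naimark–Segal construction. Take a sequence of admissible pairs $(J_n,p^n)$. After passing to a diagonal subsequence, the limit
$$[\varphi,\psi]=\lim_n\langle\varphi(J_n,J_n^*)p^n,\psi(J_n,J_n^*)p^n\rangle$$
exists for all real polynomials $\varphi,\psi$ in two noncommuting variables $X,Y$. Factor out the null space of this form and complete, obtaining a separable Hilbert space $H'$.

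Left multiplications by $X$ and $Y$ induce mutually adjoint operators $J'$ and $J'^*$ on $H'$. Passing to the limit in the defining inequalities shows that $J'$ has norm at most $L$ and coercivity constant at least $\mu$. Identify $H'\oplus H$ with $H$, and put $J=J'\oplus\mu I$ and $p=1\oplus0$, where $1$ is the constant polynomial. Then
$$\langle\varphi(J,J^*)p,\psi(J,J^*)p\rangle=[\varphi,\psi].$$
By Definition 2.2(i), the Gram matrix belonging to $(J,p)$ is the limit of those belonging to $(J_n,p^n)$. $\square$

## 3. The gap function and its properties

Let $(F,\mathbb S)\in\mathcal P(0,\infty)$, and let $G$ be a bounded, self-adjoint, coercive operator. The regularized gap function is

$$g_G(x)=\max_{y\in\mathbb S}\Big\{\langle F(x),x-y\rangle-\tfrac12\langle G(y-x),y-x\rangle\Big\}.\tag{5}$$

Write the maximizer as $x+z(x)$. It is characterized by

$$\langle F(x)+Gz(x),\,y-x-z(x)\rangle\ge0,\quad\forall y\in\mathbb S.\tag{6}$$

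The following facts are standard [6, 12, 18].

**Proposition 3.1.** *The function $g_G$ is differentiable on $H$, and its gradient*

$$\nabla g_G(x)=F(x)+Gz(x)-\nabla F(x)^*z(x)\tag{7}$$

*is Lipschitz on bounded sets. There is $\nu>0$ such that $g_G(x)\ge\nu\|x-x^*\|^2$ on $\mathbb S$.*

*Proof.* Measuring distance in the norm induced by $G$, we have
$$g_G(x)=\tfrac12\langle G^{-1}F(x),F(x)\rangle-\tfrac12\operatorname{dist}_G^2(x-G^{-1}F(x),\mathbb S).$$
The corresponding projection is $x+z(x)$, so $z$ is Lipschitz. Differentiation gives (7), and the assertion about the gradient follows.

Let $\mu'$ be a modulus of $F$. For $x\in\mathbb S$, the choice $y=x+t(x^*-x)$ in (5) gives
$$g_G(x)\ge\big(t\mu'-\tfrac12t^2\|G\|\big)\|x-x^*\|^2.$$
Take $t\in(0,1]$ small. $\square$

## 4. Auxiliary variational inequality and the algorithm

As in [18, 23], let $\Gamma:\mathbb S\times\mathbb S\to H$ be continuous, and strongly monotone in its second variable. For $x\in\mathbb S$, let $W(x)\in\mathbb S$ be the unique solution of

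$$\langle\Gamma(x,W(x))-\Gamma(x,x)+F(x),\,y-W(x)\rangle\ge0,\quad\forall y\in\mathbb S.\tag{8}$$

Put $d(x)=W(x)-x$. The damped iteration is

$$x^{n+1}=x^n+\alpha_nd(x^n),\qquad 0<\alpha_n\le1.\tag{9}$$

A rule $\mathcal A$ corresponds to $\Gamma(x,y)=\mathcal A(\nabla F(x))y$, in which case (8) is (2).

**Algorithm**

*Step 0:* Choose $G$, a point $x^0\in\mathbb S$, and $\beta,\sigma\in(0,1)$. Put $n=0$.

*Step 1:* Compute $d^n=d(x^n)$. If $d^n=0$, stop, since $x^n$ solves (1).

*Step 2:* Let $\alpha_n$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$g_G(x^n+\alpha d^n)\le g_G(x^n)+\sigma\alpha\langle\nabla g_G(x^n),d^n\rangle.\tag{10}$$

*Step 3:* Apply (9), replace $n$ by $n+1$, and go to Step 1.

The next two notions do not refer to any particular gap function.

**Definition 4.1.** A rule is *convergent on* $\mathcal P(\mu,L)$ if, for every problem in this class and every $x^0\in\mathbb S$, there is $\bar\alpha\in(0,1]$ such that (9) converges to $x^*$ whenever $\alpha_n\le\bar\alpha$ for all $n$ and $\sum\alpha_n=\infty$.

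A rule *admits merit functions on* $\mathcal P(\mu,L)$ if, for every problem in this class, some $C^1$ function $\psi:H\to\mathbb R$ satisfies
$$\langle\nabla\psi(x),d(x)\rangle<0,\quad\forall x\in\mathbb S\setminus\{x^*\}.$$

The function $\psi$ may depend on $F$, $\mathbb S$ and $x^*$ in any way.

## 5. Descent method and its convergence

In this section $(F,\mathbb S)\in\mathcal P(0,\infty)$, and $\Gamma$ need not be linear or come from a rule.

**Assumption 5.1.** There are $c>0$, $\vartheta\in[0,1)$ and a bounded, self-adjoint, coercive operator $K$ with the following property. Whenever $x,x+p\in\mathbb S$, the vector
$$r=\Gamma(x,x+p)-\Gamma(x,x)-c\nabla F(x)p-Kp$$
satisfies

$$\langle r,h\rangle^2\le4\vartheta^2c\,\langle Kh,h\rangle\,\langle\nabla F(x)p,p\rangle,\quad\forall h\in H.\tag{11}$$

**Theorem 5.1.** *Under Assumption 5.1, put $\tau=\max\{1,c\}$ and $G=K/\tau$. There is $\eta>0$ such that*

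$$\langle\nabla g_G(x),d(x)\rangle\le-\eta\big(g_G(x)+\|d(x)\|^2\big),\quad\forall x\in\mathbb S.\tag{12}$$

*Proof.* Fix $x$ and write
$$u=F(x),\quad d=d(x),\quad z=z(x),\quad v=\nabla F(x)d,\quad a=\Gamma(x,x+d)-\Gamma(x,x).$$
Testing (6) at $x$ and $x+d$, and (8) at $x$ and $x+z$, gives four nonnegative numbers:
$$s_1=-\langle u+Gz,z\rangle,\qquad s_2=\langle u+Gz,d-z\rangle,$$
$$s_3=-\langle u+a,d\rangle,\qquad s_4=\langle u+a,z-d\rangle.$$
By (7), the left side of (12) is $D=\langle u+Gz,d\rangle-\langle v,z\rangle$. Put $h=z-\tau d$ and
$$\Sigma=\begin{cases}cs_1+(1-c)s_2+s_4,&c\le1,\\ s_1+(c-1)s_3+s_4,&c\ge1.\end{cases}$$
In both cases the terms containing $u$ cancel in $cD+\Sigma$, leaving
$$cD+\Sigma=\langle a-Gz,h\rangle-c\langle v,z\rangle.$$
Substituting $a=cv+\tau Gd+r$ yields
$$cD+\Sigma=-\langle Gh,h\rangle+\langle r,h\rangle-c\tau\langle v,d\rangle.$$
By (11) and the arithmetic–geometric mean inequality,
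$$\langle r,h\rangle\le\vartheta\big(\langle Gh,h\rangle+c\tau\langle v,d\rangle\big).$$
If $\mu'$ is a modulus of $F$, it follows that
$$cD\le-\min\{c,1\}s_1-(1-\vartheta)\big(\langle Gh,h\rangle+c\tau\mu'\|d\|^2\big).$$
This implies (12), because
$$g_G(x)=s_1+\tfrac12\langle Gz,z\rangle\le s_1+\langle Gh,h\rangle+\tau^2\|G\|\|d\|^2.\qquad\square$$

**Theorem 5.2 (Global convergence).** *Let Assumption 5.1 hold, and take $G$ as in Theorem 5.1. For each $x^0\in\mathbb S$ there is $\bar\alpha\in(0,1]$ such that (9) converges in norm to $x^*$ whenever $\alpha_n\le\bar\alpha$ and $\sum\alpha_n=\infty$. The Algorithm either stops at $x^*$ or converges to $x^*$ at an R-linear rate.*

*Proof.* Write $g=g_G$. By Proposition 3.1, the set $\mathcal L=\{x\in\mathbb S:g(x)\le g(x^0)\}$ is bounded. By (12), $\|d\|\le\|\nabla g\|/\eta$, so $d$ is bounded on $\mathcal L$. Since $\nabla g$ is Lipschitz on bounded sets, there is $C>0$ such that, for $x\in\mathcal L$ and $\alpha\in[0,1]$,
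$$g(x+\alpha d)\le g(x)+\alpha\langle\nabla g(x),d\rangle+C\alpha^2\|d\|^2.$$
Therefore (10) holds for all $\alpha\le\bar\alpha:=\min\{1,(1-\sigma)\eta/C\}$.

Every step satisfying (10) stays in $\mathcal L$ and gives $g(x^{n+1})\le(1-\sigma\eta\alpha_n)g(x^n)$. Hence
$$\nu\|x^n-x^*\|^2\le g(x^0)\exp\Big(-\sigma\eta\sum_{j<n}\alpha_j\Big).$$
This proves the first assertion. The Algorithm has $\alpha_n\ge\beta\bar\alpha$, which proves the second. $\square$

## 6. An obstruction to convergence

We first show that all rotations of a given operator can be prescribed as Jacobians along a circle, with an arbitrarily small loss in the constants.

**Lemma 6.1.** *Let $J\in\mathcal J[\mu,L]$ and $0<\varepsilon<\mu$. Let $\Lambda$ be orthogonal with $\Lambda^2=-I$, let $\|p\|=1$, and put*
$$q=\Lambda p,\qquad U_\theta=(\cos\theta)I+(\sin\theta)\Lambda.$$
*There is a $C^\infty$ mapping $F:H\to H$ with Lipschitz derivative such that $F(0)=0$, $\nabla F(x)\in\mathcal J[\mu-\varepsilon,L+\varepsilon]$ for all $x$, and*

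$$F(U_\theta q)=U_\theta\Lambda Jp,\qquad\nabla F(U_\theta q)=U_\theta JU_\theta^*,\quad\forall\theta.\tag{13}$$

*Proof.* Regard $H$ as a complex Hilbert space in which multiplication by $i$ is $\Lambda$. Write $Jp=\zeta p+bf$, where $\zeta\in\mathbb C$, $b\ge0$, and $f$ is a unit vector complex-orthogonal to $p$. If $b=0$, put $M=\zeta I$. Otherwise define a complex-linear operator by
$$Mp=\zeta p+bf,\qquad Mf=-bp+\bar\zeta f,$$
and let $M$ be multiplication by $\zeta$ on the complex orthogonal complement of $p$ and $f$. In either case,
$$M_s=\langle Jp,p\rangle I,\qquad\|M\|=\|Jp\|.$$
Thus $M\in\mathcal J[\mu,L]$, $M$ commutes with $U_\theta$, and $E=J-M$ satisfies $Ep=0$.

Every point at distance less than $1/2$ from the circle $\{U_\theta q\}$ has a unique representation
$$x=U_\theta(q+w),\qquad\langle w,p\rangle=0,\quad\|w\|<\tfrac12,$$
with $\theta$ taken modulo $2\pi$. Here $\theta$ is the polar angle of the projection of $x$ onto the real span of $p$ and $q$. Both $\theta$ and $w$ are smooth functions of $x$, with bounded derivatives of each positive order.

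Put $\Psi(x)=U_\theta Ew$. Since $w=U_\theta^*x-q$ and $\Lambda q=-p$, differentiation in a direction $h$ gives
$$w'(x)h=U_\theta^*h+(\theta'(x)h)(p-\Lambda w).$$
As $Ep=0$, we obtain
$$\nabla\Psi(x)=U_\theta EU_\theta^*+O(\|w\|),\qquad\Psi(x)=O(\|w\|).$$

For $0<\delta<1/2$, choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|s\chi'(s)|\le\delta$. This is possible because $\int_0^\delta ds/s=\infty$. Define
$$F(x)=Mx+\chi(\|w\|)\Psi(x),$$
extending the second term by zero. Then $F$ is smooth, has bounded second derivative, vanishes at $0$, and satisfies (13). Near the circle,
$$\nabla F(x)=(1-\chi)M+\chi U_\theta JU_\theta^*+O(\delta),$$
with an implied constant independent of $x$ and $\delta$. Elsewhere $\nabla F=M$. The convex combination belongs to $\mathcal J[\mu,L]$, so a small $\delta$ completes the proof. $\square$

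Call $(p,q)$ a *test pair* if $p\ne0$ and, for every block $i$,
$$\langle p_i,q_i\rangle=0,\qquad\|q_i\|\le\|p_i\|.$$
Denote the left side of (3) by $\Delta(J;p,q)$.

**Theorem 6.1.** *Let $\mathcal A$ be a rule with $N$ blocks, let $J\in\mathcal J(\mu,L)$, and let $(p,q)$ be a test pair.*

*(a) If $\Delta(J;p,q)\le0$, there is a problem in $\mathcal P(\mu,L)$, with $\mathbb S$ a plane and $x^*=0$, for which $d$ is nonzero and tangent along the unit circle of $\mathbb S$. The rule is not convergent on $\mathcal P(\mu,L)$ and does not admit merit functions there.*

*(b) If $\Delta(J;p,q)<0$, there are a problem in $\mathcal P(\mu,L)$, again on a plane with $x^*=0$, and a number $\bar\alpha>0$ with the following property. Every sequence (9) with $\|x^0\|\ge1$ and all $\alpha_n\le\bar\alpha$ satisfies $\|x^n\|\ge1$ for all $n$.*

*Proof.* Since $\Delta(J;p,0)>0$, in case (a) we may shorten $q$ until $\Delta=0$. In both cases, replace $(J,p,q)$ by $(J\oplus J,\,p\oplus0,\,q\oplus q')$, where $\|q_i'\|^2=\|p_i\|^2-\|q_i\|^2$. This preserves $\Delta$ and makes $\|q_i\|=\|p_i\|$ for all $i$. Scale both vectors so that $\|p\|=1$.

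In each block define $\Lambda p_i=q_i$ and $\Lambda q_i=-p_i$. On the rest of the block, pair off an orthonormal basis and let $\Lambda$ rotate each pair through a right angle. Then $\Lambda$ is orthogonal, commutes with every $P_i$, and satisfies $\Lambda^2=-I$ and $\Lambda p=q$.

Take $F$ from Lemma 6.1 with $\varepsilon$ small, and let $\mathbb S=\operatorname{span}\{p,q\}$. This problem lies in $\mathcal P(\mu,L)$ and has solution $0$.

Let $\Pi$ be the orthogonal projection onto $\mathbb S$. The direction $d(x)\in\mathbb S$ is determined by
$$\Pi\mathcal A(\nabla F(x))d(x)=-\Pi F(x).$$
It is continuous and satisfies $\|d(x)\|\le C\|x\|$ for some $C$. By (4) and (13), $d(U_\theta q)=U_\theta d(q)$.

Let $B$ be the matrix of $\Pi\mathcal A(J)|_{\mathbb S}$ in the basis $p,q$. It is coercive, so $\det B>0$. Its first column has entries $\langle\mathcal A(J)p,p\rangle$ and $\langle\mathcal A(J)p,q\rangle$. The coordinates of $-\Pi F(q)=-\Pi\Lambda Jp$ are $\langle Jp,q\rangle$ and $-\langle Jp,p\rangle$. Cramer's rule therefore gives

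$$\langle d(x),x\rangle=\langle d(q),q\rangle=-\frac{\Delta(J;p,q)}{\det B},\qquad x\in\mathbb S,\ \|x\|=1.\tag{14}$$

(a) By (14), $d$ is tangent to the circle. It is nonzero there because the only solution is $0$. Any differentiable function has zero derivative along $d$ at a point where its restriction to the circle is minimal. Hence no merit function exists.

Given $\bar\alpha\in(0,1]$, start on the circle and let $\alpha_n$ be the largest $\alpha\in[0,\bar\alpha]$ for which $\|x^n+\alpha d(x^n)\|\ge1$. This number equals $\bar\alpha$ if $\|x^n\|=1$, and is positive if $\|x^n\|>1$. If $\alpha_n<\bar\alpha$, then $\|x^{n+1}\|=1$, so $\alpha_{n+1}=\bar\alpha$. Thus $\sum\alpha_n=\infty$, although $\|x^n\|\ge1$ for all $n$.

(b) By (14) and compactness, $\langle d(x),x\rangle>0$ on an annulus $1\le\|x\|\le1+\delta$ in $\mathbb S$. Steps from this annulus increase the norm. Steps from points beyond it end at norm at least $(1+\delta)(1-C\bar\alpha)$, which is at least $1$ for small $\bar\alpha$. $\square$

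**Remark 6.1.** The circle persists on a feasible set with interior points. Take a unit vector $f\perp\mathbb S$. Replace $\mathbb S$ by $\mathbb S+\{w\in\mathbb S^\perp:\|w\|\le2\langle w,f\rangle\}$ and $F$ by $F+\rho f$. If $\rho$ is at least twice the norm of $F+\mathcal A(\nabla F)d$ on the circle, then (2) shows that $W$ is unchanged there.

## 7. Characterization of the convergent rules

**Theorem 7.1 (Main theorem).** *Let $\mathcal A$ be a rule with one block, and let $0\le\mu<L\le\infty$. The following statements are equivalent.*

*(i) $\mathcal A$ is convergent on $\mathcal P(\mu,L)$.*

*(ii) $\mathcal A$ admits merit functions on $\mathcal P(\mu,L)$.*

*(iii) For each problem in $\mathcal P(\mu,L)$ there is $\gamma>0$ such that $\langle\nabla g_{\gamma I}(x),d(x)\rangle<0$ on $\mathbb S\setminus\{x^*\}$.*

*(iv) Inequality (3) holds for all $J\in\mathcal J(\mu,L)$ and all orthonormal $p,q$.*

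*(v) Whenever $\mu<\mu'\le L'<L$, there are $c,k>0$ and $\vartheta\in[0,1)$ such that*

$$\|(\mathcal A(J)-cJ-kI)p\|^2\le4\vartheta^2ck\langle Jp,p\rangle,\quad\forall J\in\mathcal J[\mu',L'],\ p\in H.\tag{15}$$

*When these statements hold, the Algorithm with $G=(k/\max\{1,c\})I$ converges R-linearly on every problem of the class whose Jacobians lie in $\mathcal J[\mu',L']$.*

*Proof.* Statement (v) gives Assumption 5.1 with $K=kI$. By Theorems 5.1 and 5.2, it implies (i), (iii) and the final assertion. Clearly (iii) implies (ii). By Theorem 6.1, each of (i) and (ii) implies (iv). It remains to deduce (v) from (iv).

Let $J\in\mathcal J[\mu',L']$ and $\|p\|=1$, and put $v=Jp$ and $a=\mathcal A(J)p$. Define
$$\begin{aligned}Q(c,k)&=\|a-cv-kp\|^2-4ck\langle v,p\rangle\\&=\|a\|^2-2\langle a,cv+kp\rangle+\|cv-kp\|^2.\end{aligned}$$
The second expression shows that $Q$ is convex in $(c,k)$ and linear in the Gram matrix of $(p,v,a)$.

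*Claim 1: For each such $(J,p)$ there are $c,k>0$ with $Q(c,k)<0$.*

Write $a=a_0p+\bar a$ and $v=v_0p+\bar v$, with $\bar a,\bar v\perp p$. Then $a_0,v_0>0$ and

$$Q(c,k)=(a_0+cv_0-k)^2+\|\bar a-c\bar v\|^2-4ca_0v_0.\tag{16}$$

Choose $k=a_0+cv_0$. If $\bar a=0$, any small $c$ works. If $\bar v=0$, any large $c$ works. Otherwise take $c=\|\bar a\|/\|\bar v\|$. The claim is immediate if $\bar a=c\bar v$.

In the remaining case, let $q$ be the unit vector in the direction of $\bar a-c\bar v$. It is orthogonal to both $p$ and $\bar a+c\bar v$. Hence
$$\langle a,q\rangle=-c\langle v,q\rangle=\tfrac12\|\bar a-c\bar v\|.$$
Now (16) gives $Q(c,k)=-4c\,\Delta(J;p,q)$, which is negative by (iv).

*Claim 2: One pair $(c,k)$ works uniformly.*

By Lemma 2.2, the Gram matrices form a compact convex set $\mathcal G$. For a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum may be interchanged [19]. Thus
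$$\inf_{c,k>0}\ \max_{\mathcal G}Q=\max_{\mathcal G}\ \inf_{c,k>0}Q.$$
The maximum on the right is attained, because an infimum of continuous functions is upper semicontinuous. By Claim 1 it is negative.

Hence there are $c,k,\delta>0$ such that $Q(c,k)\le-\delta$ throughout $\mathcal G$. Since $v_0\le L'$, inequality (15) follows with $\vartheta^2=1-\delta/(4ckL')$. $\square$

When no bounds on $F$ are prescribed, the convergent rules have an explicit form, for any number of blocks.

**Theorem 7.2.** *Let $\mathcal A$ be a rule with $N$ blocks. Consider the condition that there exist $c\ge0$ and a block scalar operator $K\ge0$ such that*

$$\langle(\mathcal A(J)-cJ-K)p,h\rangle^2\le4\vartheta^2c\,\langle Kh,h\rangle\langle Jp,p\rangle,\quad\forall J\in\mathcal J,\ p,h\in H.\tag{17}$$

*(a) If $\mathcal A$ is convergent on $\mathcal P(0,\infty)$, or admits merit functions there, then this condition holds with $\vartheta=1$.*

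*(b) If it holds with some $\vartheta\in[0,1)$, then $\mathcal A$ has both properties. On each problem, the Algorithm converges R-linearly for a suitable block scalar $G$.*

*Proof.* (a) By Theorem 6.1, $\Delta>0$ for every $J\in\mathcal J$ and every test pair.

*Construction of $K$.* Put $K_\varepsilon=\mathcal A(\varepsilon I)$, a positive block scalar operator. Along some sequence $\varepsilon\to0$,
$$\frac{(1,K_\varepsilon)}{1+\|K_\varepsilon\|}\longrightarrow(\lambda,\widehat K),\qquad\lambda+\|\widehat K\|=1.$$

Fix $J\in\mathcal J$ and $p,h\in H$, and write $A=\mathcal A(J)$. Choose $b\in H$ with $\|b_i\|>\|h_i\|$ for all $i$, and define $b'$ by $b_i'=\langle p_i,h_i\rangle b_i/\|b_i\|^2$. For small $t>0$, the vectors $b\oplus tp$ and $(-tb')\oplus h$ form a test pair. Positivity of $\Delta$ for this pair and the operator $\varepsilon I\oplus J$ reads
$$\big(\langle K_\varepsilon b,b\rangle+t^2\langle Ap,p\rangle\big)\big(\varepsilon\|b\|^2+t^2\langle Jp,p\rangle\big)+t^2\langle(A-K_\varepsilon)p,h\rangle\langle(J-\varepsilon I)p,h\rangle>0.$$
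Divide by $t^2(1+\|K_\varepsilon\|)$. Let first $\varepsilon\to0$ along the chosen sequence, then $t\to0$, and finally $\|b_i\|\downarrow\|h_i\|$. We obtain

$$\langle\widehat Kh,h\rangle\langle Jp,p\rangle+\langle(\lambda A-\widehat K)p,h\rangle\langle Jp,h\rangle\ge0.\tag{18}$$

Suppose that $\lambda=0$. Then $\widehat K$ is the identity on some block. Take orthonormal $p,f$ in that block and put $h=p+f$. Let $J$ be the identity plus a skew operator, chosen so that $Jp=p+3f$. The left side of (18) equals $2-4$, a contradiction. Hence $\lambda>0$, and we put $K=\widehat K/\lambda$.

*Construction of $c$.* Let $\mathcal C\subset\mathbb R^2$ consist of all points
$$\big(\langle(\mathcal A(J)-K)p,h\rangle,\ \langle Jp,h\rangle\big)$$
with $J\in\mathcal J$, $\langle Jp,p\rangle\le1$ and $\langle Kh,h\rangle\le1$. This set is symmetric about the origin. It is convex, as one sees from direct sums with weights $\sqrt t$ and $\sqrt{1-t}$ on both $p$ and $h$. By (18), it is disjoint from the open convex set
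$$\mathcal O=\{(\xi_1,\xi_2):\xi_1>0,\ \xi_1\xi_2<-1\}.$$

Separation gives $(s,c)\ne(0,0)$ with
$$\sup_{\mathcal C}(s\xi_1-c\xi_2)\le\inf_{\mathcal O}(s\xi_1-c\xi_2).$$
The infimum is finite only when $s,c\ge0$, and then it equals $2\sqrt{sc}$. If $s=0$, then $\xi_2\ge0$ throughout $\mathcal C$, which is false. We may therefore take $s=1$. Symmetry gives $|\xi_1-c\xi_2|\le2\sqrt c$ on $\mathcal C$. Scaling $p$ and $h$ yields (17) with $\vartheta=1$. This includes the case $\langle Kh,h\rangle=0$, in which $h$ may be scaled without bound.

(b) Fix a problem whose Jacobians lie in $\mathcal J[\mu',L']$. By Section 5, it suffices to verify Assumption 5.1.

If $c=0$, then $\mathcal A\equiv K$, so $K$ is coercive. Replace $c$ by a small $c'>0$. The remainder is $r=-c'Jp$, and
$$\langle r,h\rangle^2\le c'^2L'^2\|p\|^2\|h\|^2\le c'\langle Kh,h\rangle\langle Jp,p\rangle.$$

If $c>0$, replace $K$ by $K'=K+\varepsilon I$. The number $\langle r,h\rangle$ changes by at most
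$$\varepsilon\|p\|\|h\|\le\sqrt{\varepsilon/\mu'}\,\sqrt{\langle K'h,h\rangle\langle Jp,p\rangle}.$$
Thus (11) holds for $K'$, with $\vartheta$ replaced by $\vartheta+\sqrt{\varepsilon/(4c\mu')}$. This is less than $1$ for small $\varepsilon$. $\square$

## 8. Consequences for the choice of the auxiliary problem

**Corollary 8.1.** *Let $\mathcal A$ be a rule with $N$ blocks.*

*(a) If $\mathcal A(J)$ is always self-adjoint, then $\mathcal A$ is convergent on $\mathcal P(0,\infty)$ if and only if it is constant.*

*(b) If $\mathcal A(tJ)=t\mathcal A(J)$ for all $t>0$, then $\mathcal A$ is convergent on $\mathcal P(0,\infty)$ if and only if $\mathcal A(J)=cJ$ for some $c>0$.*

*(c) If $\mathcal A$ is a polynomial, then it is convergent on $\mathcal P(0,\infty)$ if and only if $\mathcal A(J)=cJ+K$, with $c\ge0$ and $K\ge0$ block scalar.*

*Proof.* Sufficiency follows from Theorem 7.2(b). For necessity, take $c$ and $K$ from Theorem 7.2(a), and put $R(J)=\mathcal A(J)-cJ-K$. Then
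$$\|R(J)\|^2\le4c\|K\|\|J_s\|.$$

In (a), take $J=\varepsilon I+\Lambda$ with $\Lambda\ne0$ skew. The skew part of $R(J)$ is $-c\Lambda$, while $R(J)\to0$ as $\varepsilon\to0$. Hence $c=0$ and $R=0$.

In (b), we have $\mathcal A(J)=\lim_{t\to\infty}\mathcal A(tJ)/t=cJ$.

In (c), the polynomial $t\mapsto R(tJ)$ is bounded by a multiple of $\sqrt t$ on $(0,\infty)$, so it vanishes. $\square$

In particular, the rules $J_s$ and $(J^*J)^{1/2}$, and the block Jacobi rule with $N\ge2$, are not convergent on $\mathcal P(0,\infty)$. Adding a fixed multiple of the identity does not repair them.

Part (a) has a quantitative form. The worse the conditioning of the class, the less a convergent self-adjoint rule can vary.

**Corollary 8.2.** *Let $\mathcal A$ be a self-adjoint rule with one block that is convergent on $\mathcal P(\mu,L)$. Let $\mu<\mu'<L'<L$, and put*
$$\kappa=L'/\mu',\qquad\omega=2\sqrt{\kappa/(\kappa^2-1)}.$$
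*There is $k>0$ such that*
$$\|k^{-1}\mathcal A(J)-I\|\le2\omega+\omega^2,\quad\forall J\in\mathcal J[\mu',L'].$$
*The right side is $O(\kappa^{-1/2})$ as $\kappa\to\infty$.*

*Proof.* Apply (15) to $J=\mu'I+\sqrt{L'^2-\mu'^2}\,\Lambda$, where $\Lambda$ is skew and orthogonal. Taking skew parts gives $c^2(L'^2-\mu'^2)\le4ck\mu'$, that is, $cL'/k\le\omega^2$. For an arbitrary $J\in\mathcal J[\mu',L']$, inequality (15) gives
$$\|\mathcal A(J)-kI\|\le cL'+2\sqrt{ckL'}\le k(\omega^2+2\omega).\qquad\square$$

**Corollary 8.3.** *The symmetrized Newton rule $\mathcal A(J)=J_s$ is convergent on $\mathcal P(\mu,L)$ if and only if $L\le\kappa_*\mu$, where*
$$\kappa_*=\min_{s>0}\Big\{s+\sqrt{(1+s)^2+(2+1/s)^2}\Big\}\approx4.51.$$

*Proof.* For this rule, $\Delta(J;p,q)$ depends only on the compression of $J$ to the span of the orthonormal vectors $p,q$. Compression preserves the coercivity and norm bounds. Conversely, a $2\times2$ matrix extends to $H$, with the same bounds, by repetition along the diagonal. It therefore suffices to test (3) on
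$$J=\begin{pmatrix}\lambda_1&-w\\w&\lambda_2\end{pmatrix},\qquad0<\lambda_1\le\lambda_2.$$
For a unit vector $p=(t_1,t_2)$,
$$\Delta=\langle J_sp,Jp\rangle=\lambda_1^2t_1^2+\lambda_2^2t_2^2+w(\lambda_2-\lambda_1)t_1t_2.$$
Write $\lambda_2=(1+2s)\lambda_1$. This form fails to be positive definite exactly when $s>0$ and $|w|\ge(2+1/s)\lambda_1$. Also,
$$\|J\|=s\lambda_1+\sqrt{(1+s)^2\lambda_1^2+w^2}.$$
A violating matrix with $\lambda_1>\mu$ and $\|J\|<L$ thus exists exactly when $L>\kappa_*\mu$. Apply Theorem 7.1. $\square$

Our last example shows that the remainder in (17) can be nonzero and that the constant $4$ is sharp.

**Example 8.1.** For $b\ge0$, the rule $\mathcal A(J)=J+I+bJ_s^{1/2}$ is convergent on $\mathcal P(0,\infty)$ if and only if $b\le2$.

Indeed, if $b\le2$, then $Q(1,1)=(b^2-4)v_0\le0$ in the notation of Theorem 7.1. For a unit vector $q\perp p$, we have $\|\bar a-\bar v\|^2\ge-4\langle a,q\rangle\langle v,q\rangle$. Hence (16) gives
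$$4\Delta(J;p,q)\ge(a_0+v_0-1)^2>0,$$
because $a_0>1$. So Theorem 7.1(iv) holds.

Conversely, (17) with $\vartheta=1$, $K=kI$ and $J=tI$ requires
$$|(1-c)t+1-k+b\sqrt t|\le2\sqrt{ckt},\quad\forall t>0.$$
Letting $t\to0$ and $t\to\infty$ forces $k=c=1$, and then $b\le2$.

## 9. Conclusion

For rules built from the Jacobian and its adjoint, the regularized gap function is a complete test of convergence on each class $\mathcal P(\mu,L)$. Either it yields a linearly convergent descent method throughout the class, or some problem in the class has a closed orbit that excludes every differentiable merit function. Inequality (3) decides which case occurs.

For several blocks, we have treated necessity in explicit form only on $\mathcal P(0,\infty)$, and the borderline case $\vartheta=1$ of Theorem 7.2 remains open. The negative results concern descent and small step lengths, and do not exclude convergence after a long step across the circle. Choices that use $\|\nabla F(x)\|$, the value $F(x)$ or individual coordinates are not rules in our sense. The sufficient condition of Section 5 applies to them, but we do not claim that it is necessary.
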